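# Tell-tale Clauses Characterize Language Learning from Stochastic Input

Claude

*Autonomous unpublished manuscript*

## Abstract

Identification in the limit of an indexed family of recursive languages is studied when the examples are drawn independently from a distribution that need not be computable. Kapur and Bilardi showed that a family is learnable with probability one if weighted tell-tale sets can be enumerated for its languages. They asked whether this condition characterizes their window-based learners. It is shown that it does not, but that a modified condition is necessary and sufficient for *all* learners. The weighted strings are grouped into clauses, which may be repeated, and the failure of a string to appear counts only if the rest of its clause fails as well. If the mean string length is finite, nothing more is needed. Every learner can then be replaced by one that, apart from checking consistency, only waits for predetermined strings in windows of predetermined lengths. For arbitrary distributions, a window must also be allowed to wait for any sufficiently long string. Neither extension can be dropped, and no bound on the size of the clauses suffices. An exact condition is also obtained for recognizers that make no use of the family.

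## 1 Introduction

In Gold's model of inductive inference [Gol67], a learner reads the strings of an unknown member of a family of languages and must eventually settle on an index for it. Angluin [Ang80] proved that an indexed family is learnable from all texts exactly when finite tell-tale subsets of its languages can be uniformly enumerated. Drawing the text at random does not help if the distribution is arbitrary [Ang88, KB96]. It does help if something is known about the distribution, because the continued absence of a string then counts as evidence against it.

Kapur and Bilardi [KB92] turned this observation into a learner that waits for one string at a time during a *window* of the input. They proved that any indexed family is learnable with probability one, given a computable lower bound on the probabilities of the strings. Their Theorem 3 replaces the lower bound by an enumerable *weighted tell-tale set*, and so includes Angluin's sufficient condition. They left open whether such sets characterize the power of window-based learners.

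Later work has treated several neighboring problems. Dembo and Peres [DP94] gave a topological criterion for deciding a statistical hypothesis with finitely many errors. It ignores computability, and every countable collection of distributions satisfies it. Vitányi and Chater [VC17] gave algorithms that identify members of effectively presented classes of computable distributions. Leshem [Les26] characterized the computably testable subsets of an effectively presented countable set of means. For languages with finite tell-tales, rates of convergence are given in [KMV25, HP26]. We know of no earlier necessary and sufficient tell-tale condition in the model of [KB92], where the learner is computable but the distributions need have no finite description.

We give such a condition. A *clause* is a finite group of windows, and it fails when all of them fail. Our main result, Theorem 2, says that a family is learnable with probability one if and only if suitable lists of clauses can be enumerated. The weighted tell-tale sets of [KB92] are the case of one string per clause. The new direction is necessity: whatever statistics a learner computes, its work can be done by tests for absence that are chosen before any input is read. The theorem covers families to which Theorem 3 of [KB92] does not apply, and one of them answers the open question, as literally posed, in the negative.

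The reduction of learning to recognition and the Borel–Cantelli analysis of windows are taken from [KB92]. Proposition 2 is an effective counterpart of the continuity argument behind criteria such as that of [DP94]. Testing a source by waiting for prescribed patterns goes back to Cover [Cov69] and to Hirschler and Cover [HC75]. The main new step is Proposition 4, which constructs a clause whose failure probability is peaked near a prescribed distribution.

Section 2 fixes the model. In Section 3, we recall recognizers and extract a deterministic decision rule from an arbitrary learner. In Section 4, we determine exactly what must be known about the distribution to recognize a language without reference to the family. Section 5 contains the main theorem. In Section 6, we show that its clauses cannot be simplified.

## 2 Model

Let $\Sigma$ be a finite alphabet, and let $x_1,x_2,\ldots$ list $\Sigma^*$ effectively in order of length. We write $W_I$ for the language accepted by the Turing machine with index $I\ge1$. The index is *total* if the machine always halts and $W_I\neq\emptyset$.

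A *stochastic family* $(\mathcal I,\mathcal P)$ consists of a recursive enumeration $I_1,I_2,\ldots$ of total indices and, for each $k$, a non-empty set $P_k$ of probability distributions whose support is exactly $L_k=W_{I_k}$. No effectiveness is required of the $P_k$. In [KB92] each $P_k$ has one member. Our positive results hold for arbitrary sets, and our counterexamples use singletons.

Under $\Pr_p$, the input strings $t_1,t_2,\ldots$ are independent with distribution $p$. Let $\bar t_n=(t_1,\ldots,t_n)$. An *inductive inference machine* (IIM) $M$ is an algorithm that reads $t_n$ at stage $n$ and, if it completes the stage, outputs $M(\bar t_n)$. The output is either a total index or $0$, which means no guess.

**Definition 1** An IIM *learns* $(\mathcal I,\mathcal P)$ *with probability one* (w.p.o.) if, for every $k$ and $p\in P_k$, its outputs converge $\Pr_p$-almost surely to an index for $L_k$. It *learns by majority* if, for every $k$ and $p\in P_k$,
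$$\Pr\nolimits_p[M(\bar t_n)\text{ is an index for }L_k]>1/2\quad\text{for all large }n.$$

Clearly, the first property implies the second.

We write $p(*_m)$ for the total probability of the strings longer than $m$.

**Definition 2** A function $N$ from the positive to the non-negative integers is a *tail bound* of $p$ if $p(*_{N(j)})\le2^{-j}$ for all large $j$. A set of distributions is *tame* if one computable function is a tail bound of all its members. A stochastic family is tame if $\bigcup_kP_k$ is.

Every distribution has a tail bound. By Markov's inequality, $N(j)=4^j$ is a tail bound of every distribution with finite mean string length. The set of all these distributions is therefore tame, although no bound on the mean is known.

A *table* is a finitely supported function $s$ from $\Sigma^*$ to the non-negative rationals, given by the list of its non-zero values. We put $\|s\|=\sum_xs(x)$, and $s\le p$ means $s(x)\le p(x)$ for all $x$. For a set $A$ of sequences of $n$ strings, let
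$$s[A]=\sum_{\sigma\in A}s(\sigma_1)\cdots s(\sigma_n).$$
In the same notation, $p[A]=\Pr_p[\bar t_n\in A]$.

## 3 Recognizers and Decision Rules

**Definition 3** A *recognizer* for a total index $I$ is an IIM that completes every stage and outputs only $I$ or $0$. It *accepts* $p$ if, $\Pr_p$-almost surely, it outputs finitely many $0$'s. It *rejects* $p$ if, $\Pr_p$-almost surely, it outputs infinitely many.

The following reduction is from [KB92]. We include its short proof.

**Proposition 1** *Suppose that from $k$ we can compute a recognizer $R_k$ for $I_k$ that accepts every member of $P_k$, and rejects every member of $P_h$ whenever $L_h\ne L_k$. Then $(\mathcal I,\mathcal P)$ is learnable w.p.o.*

**Proof:** Fix a computable sequence in which every recognizer occurs infinitely often. At stage $n$ the learner outputs what the current recognizer outputs on $\bar t_n$. After each $0$ it moves to the next recognizer in the sequence.

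Let $p\in P_k$. Almost surely, $R_k$ outputs finitely many $0$'s and every $R_h$ with $L_h\ne L_k$ outputs infinitely many. The learner cannot move infinitely often, since it would reach $R_k$ after the last $0$ of $R_k$ and stay there. So it stays with some $R_h$, and necessarily $L_h=L_k$. ∎

In the other direction, a learner yields a rule that decides the language from any good approximation of the distribution from below.

**Proposition 2** *If some IIM learns $(\mathcal I,\mathcal P)$ by majority, there is a total computable function $G(k,s,j)\in\{0,1\}$ with the following property. For all $k,h$ and $p\in P_h$, there are $\delta>0$ and $j_0$ such that*
$$G(k,s,j)=1\iff L_h=L_k$$
*for every $j\ge j_0$ and every table $s\le p$ with $\|s\|\ge1-\delta$.*

**Proof:** Let $M$ be the IIM, and fix $k$. A sequence $\sigma$ of $n$ strings *votes* if $M(\sigma)$ is defined and non-zero. It votes $1$ if $W_{M(\sigma)}$ agrees with $L_k$ on all strings of length at most $n$, and $0$ otherwise. Let $A_n^b$ be the set of sequences of length $n$ that vote $b$. These sets are recursively enumerable, uniformly in $k,n,b$. Let $A^b_{n,j}$ be the finite part enumerated in $j$ steps.

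Given $s$ and $j$, say that $n\le j$ is *decided for $b$* if $s[A^b_{n,j}]>1/2$. Take the largest decided $n$, and let $G(k,s,j)$ be the value for which it is decided. If there is no such $n$, or it is decided for both values, let $G(k,s,j)=0$.

Let $p\in P_h$. Put $b=1$ if $L_h=L_k$, and $b=0$ otherwise. Since $M$ learns by majority, there is an $n_0$ such that $p[A_n^b]>1/2$ for all $n\ge n_0$. The sets $A_n^0$ and $A_n^1$ are disjoint. Hence, if $s\le p$, no $n\ge n_0$ is decided for $1-b$.

Choose $j_0\ge n_0$ and $\delta>0$ so that $A=A^b_{n_0,j_0}$ satisfies $p[A]>1/2+n_0\delta$. If $s\le p$ and $\|s\|\ge1-\delta$, then
$$p[A]-s[A]\le1-\|s\|^{n_0}\le n_0\delta .$$
Thus $n_0$ is decided for $b$ whenever $j\ge j_0$. The largest decided $n$ is then at least $n_0$, and so $G(k,s,j)=b$. ∎

We will obtain tables from estimates. Suppose that the rationals $r(x)$ satisfy $|r(x)-p(x)|\le\epsilon$ on a finite set $X$, where $\epsilon$ is rational. Put $s(x)=\max(0,r(x)-\epsilon)$ on $X$, and $s(x)=0$ elsewhere. Then
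$$s\le p\qquad\text{and}\qquad\|s\|\ge\sum_{x\in X}\max(0,p(x)-2\epsilon).\tag{1}$$
The last sum does not depend on $r$. It tends to $1$ as $\epsilon\to0$ and $X$ exhausts the support of $p$.

A standard concentration argument now shows that every learnable family can be learned at a nearly exponential rate. Rates of this form are known in the presence of finite tell-tales [KMV25, HP26].

**Corollary 1** *Let $(\mathcal I,\mathcal P)$ be learnable by majority, and let $g$ be a computable function on the positive integers, with positive integer values, such that $g(n)/n\to0$. Then some IIM learns the family w.p.o. and, for each $p\in\bigcup_kP_k$, errs at stage $n$ with probability at most $e^{-g(n)}$ for all large $n$.*

**Proof:** Compute positive rationals $\epsilon_n\to0$ with $2n\epsilon_n^2\ge g(n)+\ln(2n^3)$. At stage $n$, form $s$ as above from the empirical frequencies of $x_1,\ldots,x_n$, with $\epsilon=\epsilon_n$. Output $I_k$ for the least $k\le n$ with $G(k,s,n)=1$, or $0$ if there is none.

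By Hoeffding's inequality [Hoe63], a given frequency is off by more than $\epsilon_n$ with probability at most $2e^{-2n\epsilon_n^2}$. So (1) holds except with probability $n^{-2}e^{-g(n)}$. Let $k^*$ be least such that $L_{k^*}$ is the support of $p$, and apply Proposition 2 to $k=1,\ldots,k^*$. For large $n$, the output is $I_{k^*}$ whenever (1) holds. The Borel–Cantelli lemma gives convergence. ∎

An exponential rate is impossible in general. Over a one-letter alphabet, identify each string with its length, and let $p$ have support $Z_+=\{1,2,\ldots\}$. The *truncation family* of $p$ consists of $Z_+$, with distribution $p$, and the sets $\{1,\ldots,m\}$, with distributions $q_m=p(\,\cdot\mid\{1,\ldots,m\})$. Suppose that a learner errs under $p$ with probability at most $e^{-cn}$ for large $n$, where $c>0$. Choose $m$ with $q_m\le e^{c/2}p$. Under $q_m$ the learner then guesses $Z_+$ with probability at least $1-e^{-cn/2}$, so it does not learn $\{1,\ldots,m\}$.

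## 4 Window-based Learners

Fix a total index $I$, let $L=W_I$, and let $P$ be a set of distributions with support $L$. The basic recognizer of [KB92] works in any family that contains $L$, given a computable lower bound on the probabilities. We weaken this hypothesis to one that is also necessary.

**Definition 4** A recognizer for $I$ is *blind* for $P$ if it accepts every member of $P$ and rejects every distribution whose support is not $L$.

**Definition 5** A *relative lower bound* for $P$ is an oracle algorithm that returns a positive rational $\ell^N(x)$ for every $x\in L$ and every oracle function $N$, and has the following property. If $p\in P$ and $N$ is a tail bound of $p$, then $p(x)\ge\ell^N(x)$ for all but finitely many $x\in L$.

**Theorem 1** *The set $P$ has a blind recognizer if and only if it has a relative lower bound. Given $I$, each can be obtained effectively from the other. The recognizer can be chosen to wait for the strings of $L$ one at a time, in order, in windows whose lengths are fixed when they open.*

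**Proof:** Suppose first that $\ell$ is a relative lower bound. Let $N_t(j)$ be the greatest length among the first $4^j$ input strings.

**Claim 1** *For every $p$, the function $N_t$ is $\Pr_p$-almost surely a tail bound of $p$.*

**Proof:** Let $m\ge0$ be least with $p(*_m)\le2^{-j}$. The strings of length at least $m$ have probability greater than $2^{-j}$. Hence $N_t(j)<m$ with probability at most $(1-2^{-j})^{4^j}\le e^{-2^j}$, and the Borel–Cantelli lemma applies. ∎

The recognizer considers $x_1,x_2,\ldots$ in turn, spending one stage on each string outside $L$. For $x_i\in L$, it computes
$$\lambda_i=\lceil i/\ell^{N_t}(x_i)\rceil,$$
reading more input whenever it needs a value of $N_t$ that is not yet determined. It then opens consecutive windows of $\lambda_i$ new input strings until one of them contains $x_i$. It outputs $0$ at the end of each unsuccessful window, and $I$ at the other stages. Once it has read a string outside $L$, it outputs $0$ forever.

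If the support of the input distribution is not contained in $L$, a string outside $L$ almost surely appears. If the support omits some $x_i\in L$, the recognizer almost surely stays forever at $x_i$ or at an earlier string. In both cases the distribution is rejected.

Now let $p\in P$. Let $H_i$ be the event that a first window for $x_i$ is opened, that $\lambda_ip(x_i)\ge i$, and that this window fails. The start and length of the window are determined by the input that precedes it, so $\Pr_p[H_i]\le e^{-i}$. Almost surely, only finitely many $H_i$ occur. By Claim 1, almost surely $\lambda_ip(x_i)\ge i$ for all but finitely many $x_i\in L$. Thus only finitely many strings cause a $0$. Each causes finitely many, because it almost surely occurs infinitely often. Hence $p$ is accepted.

For the converse, let $R$ be a blind recognizer. Fix a function $N$ and a string $x_i\in L$. For $j\ge i$, let $X_j$ be the set of strings of length at most $N(j)$. Let $S_j$ be the finite set of tables $s$ such that

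1. $s$ vanishes at $x_i$ and outside $X_j$, and its values are multiples of $2^{-j}/|X_j|$;
2. $1-3\cdot2^{-j}\le\|s\|\le1$;
3. $\sum_{x\notin X_l}s(x)\le2^{-l}$ for $i\le l\le j$.

Let $E_j$ be the set of input sequences of length $j$ on which $R$ outputs at least $i$ zeros.

**Claim 2** *For some $j\ge i$, every $s\in S_j$ satisfies $s[E_j]>1/2$.*

**Proof:** Otherwise, choose $s_j\in S_j$ with $s_j[E_j]\le1/2$ for every $j\ge i$. A subsequence converges pointwise to a function $q$ of total mass at most $1$. By conditions 2 and 3, $q$ gives the finite set $X_l$ mass at least $1-2^{-l}$, for every $l\ge i$. So $q$ is a distribution. Since $q(x_i)=0$, it is rejected by $R$.

Consequently, there are an $n$ and a finite $E\subseteq E_n$ with $q[E]>1/2$. For $j\ge n$, every extension of a member of $E$ to length $j$ lies in $E_j$. Therefore
$$s_j[E_j]\ge s_j[E]\,\|s_j\|^{j-n}.$$
By condition 2, $\|s_j\|^{j-n}\to1$. Along the subsequence, the right side tends to $q[E]>1/2$, a contradiction. ∎

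The least $j$ in Claim 2 can be found with oracle $N$. Define $\ell^N(x_i)=2^{-j}$ for this $j$.

Let $N$ be a tail bound of $p\in P$. For all large $i$, we have $p(*_{N(l)})\le2^{-l}$ for every $l\ge i$. Also, for all large $i$, the probability that $R$ ever outputs $i$ zeros is at most $1/2$. Take such an $i$ with $x_i\in L$, and suppose that $p(x_i)<\ell^N(x_i)=2^{-j}$.

Restrict $p$ to $X_j$, delete the mass at $x_i$, and round the other values down to multiples of $2^{-j}/|X_j|$. Each of the three operations loses mass at most $2^{-j}$. The result is a table $s\in S_j$ with $s\le p$. Then $p[E_j]\ge s[E_j]>1/2$, contrary to the choice of $i$. So $\ell$ is a relative lower bound. ∎

**Corollary 2** *A tame set $P$ has a blind recognizer if and only if there is a computable positive rational function $\ell$ on $L$ such that every $p\in P$ satisfies $p(x)\ge\ell(x)$ for all but finitely many $x\in L$.*

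**Proof:** Substitute the computable tail bound for the oracle. Conversely, such an $\ell$ is a relative lower bound that ignores its oracle. ∎

Thus, for tame input, the lower-bound hypothesis of [KB92, Proposition 4] is exactly what blind recognition requires. This does not conflict with the treatment of monotone distributions in [KB92, Corollary 3]. The recognizer described there can leave a window open forever when a finite sublanguage is presented, so it is not blind.

## 5 Tell-tale Clauses

We now let the recognizer make use of the family.

**Definition 6** A *cue* is either a string, which is matched only by itself, or a *wildcard* $*_m$, which is matched by every string longer than $m$. A *clause* $C$ is a non-empty finite set of pairs $(y,\lambda)$, where the $y$ are distinct cues and the $\lambda$ are positive integers. Its *failure probability* is
$$f_C(p)=\prod_{(y,\lambda)\in C}(1-p(y))^\lambda .$$
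The *cost* of a finite or infinite list $V=(C_1,C_2,\ldots)$ of clauses, with repetitions allowed, is
$$\Phi_V(p)=\sum_i\sum_{m\ge1}f_{C_i}(p)^m .$$

Summing the geometric series shows that
$$\Phi_V(p)<\infty\iff f_{C_i}(p)<1\text{ for all }i,\text{ and }\sum_if_{C_i}(p)<\infty.\tag{2}$$

**Definition 7** A list $V$ is a *clausal tell-tale* for $L_k$ in $(\mathcal I,\mathcal P)$ if

(i) every string used as a cue belongs to $L_k$;

(ii) $\Phi_V(p)<\infty$ for every $p\in P_k$;

(iii) $\Phi_V(p)=\infty$ for every $p\in P_h$ with $L_h\subsetneq L_k$.

Suppose that $P_k=\{p_k\}$ for all $k$, and that the clauses are distinct single pairs $(y_i,\lambda_i)$ with $y_i\in L_k$. By (2), condition (ii) says that $\sum_i(1-p_k(y_i))^{\lambda_i}$ converges. Condition (iii) says that the same series diverges for $p_h$ whenever $\{y_1,y_2,\ldots\}\subseteq L_h\subsetneq L_k$. This is the definition of a weighted tell-tale set in [KB92].

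**Theorem 2** *For every stochastic family, the following are equivalent.*

*(a) The family is learnable w.p.o.*

*(b) The family is learnable by majority.*

*(c) There is a procedure that, given $k$, enumerates a clausal tell-tale for $L_k$.*

*If the family is tame, and in particular if all its distributions have finite mean string length, these are also equivalent to the following.*

*(d) There is a procedure that, given $k$, enumerates a clausal tell-tale for $L_k$ without wildcards.*

The proof uses two propositions. The first concerns the recognizer $R_V$ of Figure 1, which is built from a total index $I$ and an enumerator of $V$. It outputs $I$ at every stage not mentioned in the figure. As before, it outputs $0$ forever once it has read a string outside $W_I$.

```
for i := 1, 2, ... do
    begin
        run the enumerator, one step per stage, until it yields C_i;
        repeat {attempt at C_i}
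            found := false;
            for each (y, λ) in C_i do
                begin
                    read the next λ strings;
                    if one of them matches y then found := true
                end;
            if not found then output 0 at the last stage of the attempt
        until found
    end.
```

Figure 1: The recognizer $R_V$

**Proposition 3** *Let the support of $p$ be contained in $W_I$. Then $R_V$ accepts $p$ if $\Phi_V(p)<\infty$, and rejects $p$ otherwise.*

**Proof:** Write $f_i=f_{C_i}(p)$. Given the input that precedes it, an attempt at $C_i$ fails with probability $f_i$. Hence $C_i$ causes at least $m$ zeros with probability at most $f_i^m$. The expected number of $0$'s is therefore at most $\Phi_V(p)$, which proves the first assertion.

Let $\Phi_V(p)=\infty$. If some $f_i=1$, then almost surely $R_V$ repeats $C_i$ or an earlier clause forever. Otherwise, by (2), the list is infinite and $\sum_if_i=\infty$. A run with finitely many $0$'s then passes, for some $i$, all of $C_i,C_{i+1},\ldots$ at the first attempt. For each $i$ this has probability at most $\prod_{l\ge i}(1-f_l)=0$. ∎

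The failure probability of a clause can only decrease as the probability of a cue increases. Clauses might therefore seem able to express nothing but lower bounds. However, the probabilities sum to one. A clause that waits for each cue $y$ for a time proportional to $1-r(y)$ turns out to fail most often when the distribution is close to $r$.

To state this precisely, let $Y$ be a set of $d\ge2$ cues such that no string matches two of them, and let $\Lambda>d$ be an integer. A *grid point* is a function
$$r:Y\to\{0,1/\Lambda,2/\Lambda,\ldots,1\}\quad\text{with}\quad\sum_{y\in Y}r(y)\le1+d/\Lambda .$$
There are at most $(\Lambda+1)^d$ grid points. For each of them, define
$$C_r=\{(y,\Lambda(1-r(y))):y\in Y,\ r(y)<1\},\qquad\mu_r=\lceil1/f_{C_r}(r)\rceil,$$
where $f_{C_r}(r)\in(0,1]$ is the product in Definition 6 with $r$ in place of $p$. Since $\sum_yr(y)<2$, the clause $C_r$ omits at most one cue of $Y$.

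**Proposition 4** *Let $p$ be a distribution, let $\tau=1-\sum_{y\in Y}p(y)$, and let $r$ be a grid point. If $p(y)\le r(y)$ for all $y\in Y$, then $\mu_rf_{C_r}(p)\ge1$. In all cases,*
$$\mu_rf_{C_r}(p)\le2\exp\Big(d+\Lambda\tau-\frac\Lambda2\sum_{y\in Y}(p(y)-r(y))^2\Big).$$

**Proof:** If $p\le r$ on $Y$, then $f_{C_r}(p)\ge f_{C_r}(r)$. This gives the first assertion.

For the second, we may assume that $f_{C_r}(p)>0$. For $u,v\in(0,1]$,
$$v-u-u\ln\frac vu=\int_u^v\frac{z-u}{z}\,dz\ge\frac{(v-u)^2}{2},$$
because $z\le1$ between $u$ and $v$. Hence
$$u\ln\frac vu\le v-u-\frac{(v-u)^2}2 .$$
This also holds for $u=0$ and $v\in[0,1]$, if the left side is read as $0$. Apply it with $u=1-r(y)$ and $v=1-p(y)$, sum over $y\in Y$, and multiply by $\Lambda$. We obtain
$$\ln\frac{f_{C_r}(p)}{f_{C_r}(r)}\le\Lambda\sum_y(r(y)-p(y))-\frac\Lambda2\sum_y(p(y)-r(y))^2 .$$
The first term on the right is at most $d+\Lambda\tau$. Finally, $\mu_r\le2/f_{C_r}(r)$. ∎

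**Proof of Theorem 2:** Clearly (a) implies (b), and (d) implies (c).

Assume (c), and build the recognizer of Figure 1 from $I_k$ and the tell-tale for $L_k$. By Proposition 3, it accepts the members of $P_k$, and rejects those of $P_h$ when $L_h\subsetneq L_k$. It also rejects them when $L_h\not\subseteq L_k$, since a string outside $L_k$ almost surely appears. Proposition 1 gives (a).

It remains to derive (c) from (b), and also (d) in the tame case. Let $G$ be as in Proposition 2, and fix $k$. If $L_k$ has one element, the empty list is a tell-tale, and it is what the construction below produces. So assume that $|L_k|\ge2$.

The list $V$ is a concatenation of finite blocks, one for each $j\ge1$. For (c), let
$$Y_j=\{x\in L_k:|x|\le j\}\cup\{*_j\}.$$
For (d), take a computable tail bound $N$ for the family, and let
$$Y_j=\{x\in L_k:|x|\le\max(j,N(j))\}.$$
In either case, every $p\in P_k$ satisfies
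$$1-\sum_{y\in Y_j}p(y)\le2^{-j}\le\frac1{4j^2}\quad\text{for all large }j.\tag{3}$$

Block $j$ is empty if $Y_j$ contains fewer than two strings. This happens for only finitely many $j$. Otherwise, let $d_j=|Y_j|$, and find an integer $\Lambda_j>\max(d_j,j)$ such that
$$2(\Lambda_j+1)^{d_j}\exp\Big(d_j-\frac{\Lambda_j}{4j^2}\Big)<2^{-j}.\tag{4}$$
For each grid point $r$ of $(Y_j,\Lambda_j)$, let $s_r$ be the table equal to $\max(0,r(x)-1/j)$ on the strings $x\in Y_j$, and to $0$ elsewhere. *Block $j$ consists of $\mu_r$ copies of $C_r$ for each grid point $r$ with $G(k,s_r,j)=0$.*

The construction is effective in $k$, and it satisfies condition (i) of Definition 7. Say that a grid point of $(Y_j,\Lambda_j)$ is *near* $p$ if $|r(y)-p(y)|\le1/j$ for all $y\in Y_j$.

**Claim 3** *Let $p\in P_h$, where $L_h\subseteq L_k$. For all large $j$, every grid point $r$ near $p$ satisfies $G(k,s_r,j)=1\iff L_h=L_k$.*

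**Proof:** By (1), $s_r\le p$ and
$$\|s_r\|\ge\sum_{x\in L_k,\ |x|\le j}\max(0,p(x)-2/j).$$
This bound is independent of $r$ and tends to $1$. Now apply Proposition 2. ∎

To verify (ii), let $p\in P_k$. By Claim 3, when $j$ is large, no grid point used in block $j$ is near $p$. Each of them therefore has $\sum_y(p(y)-r(y))^2>1/j^2$. By Proposition 4 and (3),
$$\mu_rf_{C_r}(p)\le2\exp\Big(d_j-\frac{\Lambda_j}{4j^2}\Big).$$
By (4), the failure probabilities in block $j$ sum to less than $2^{-j}$. All blocks are finite, so the sum over $V$ converges. Moreover, each clause omits at most one cue of its $Y_j$, and so contains a string of $L_k$. Its failure probability under $p$ is thus less than $1$. By (2), $\Phi_V(p)<\infty$.

To verify (iii), let $p\in P_h$ with $L_h\subsetneq L_k$. For large $j$, put
$$r(y)=\lceil\Lambda_jp(y)\rceil/\Lambda_j\qquad(y\in Y_j).$$
This is a grid point near $p$, and $p\le r$ on $Y_j$. By Claim 3, it is used in block $j$ once $j$ is large. By Proposition 4, the failure probabilities in that block sum to at least $1$. Hence $\Phi_V(p)=\infty$. ∎

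## 6 Restricted Tell-tales

We now show that both wildcards and large clauses are needed. Strings are again identified with their lengths over a one-letter alphabet, and each language has a single distribution.

We use one observation throughout. The cost $\Phi_V(p)$ is the supremum of the finite partial sums of its double series. Each partial sum is a polynomial in finitely many values $p(x)$, since $1-p(*_m)=\sum_{|x|\le m}p(x)$. If $V$ has no wildcards, its cost is also defined for tables with values in $[0,1]$, and it is non-increasing in each value.

The first result answers the question of [KB92].

**Theorem 3** *There is a distribution $p$ whose truncation family is learned w.p.o. using the single-string window-based recognizers of Theorem 1, although $Z_+$ has no recursively enumerable clausal tell-tale without wildcards in this family. In particular, it has no recursively enumerable weighted tell-tale set.*

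**Proof:** We will choose integers $0=n_0<n_1<\cdots$. On $B_j=\{n_{j-1}+1,\ldots,n_j\}$, the distribution $p$ spreads mass $2^{-j-1}$ evenly, and puts an additional mass $2^{-j-1}$ on $n_j$.

Any choice gives a learnable family. Indeed, if $x\in B_j$, then $j\le x$, so
$$p(x)\ge2^{-x-1}/n_j\quad\text{and}\quad p(n_j)>2^{-x-2}.$$
If $N$ is a tail bound of $p$ and $x$ is large, the second inequality forces $n_j\le N(x+2)$. Hence
$$\ell^N(x)=\frac{2^{-x-1}}{N(x+2)+1}$$
is a relative lower bound for $\{p\}$. It is trivially one for each $\{q_m\}$, whose support is finite. Theorem 1 and Proposition 1 give the learner.

Let $V_2,V_3,\ldots$ be a sequence in which every recursively enumerable list without wildcards occurs infinitely often. Put $n_1=1$. At step $j\ge2$, let $m=n_{j-1}$, and let $s$ be the restriction of $p$ to $\{1,\ldots,m\}$. Both $s$ and $q_m=s/\|s\|$ are already determined.

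If $\Phi_{V_j}(q_m)<\infty$, put $n_j=m+1$. Otherwise $\Phi_{V_j}(s)=\infty$, because $s\le q_m$. Choose a partial sum $F$ with $F(s)>j$, and an integer $b>m$ such that $F$ involves no string beyond $b$. For $n_j>b$, the functions $p$ and $s$ differ up to $b$ by at most $2^{-j-1}/(n_j-m)$. We can therefore take $n_j$ so large that $F(p)>j$.

Suppose that a recursively enumerable list $V$ without wildcards satisfies condition (iii) for $Z_+$. Then the second case occurs whenever $V_j=V$. So $\Phi_V(p)>j$ for infinitely many $j$, and condition (ii) fails. ∎

The *width* of a list is the supremum of the number of strings used as cues in one of its clauses. Weighted tell-tale sets have width at most $1$. Each increase in width adds power, even on tame families.

**Theorem 4** *Let $D\in\{2,3,\ldots\}\cup\{\infty\}$. There is a stochastic family with finite mean string lengths in which clausal tell-tales of width at most $D$, without wildcards, can be uniformly enumerated, but some language has no recursively enumerable clausal tell-tale of width less than $D$, even with wildcards.*

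**Proof:** Divide $Z_+$ into consecutive intervals $J_1,J_2,\ldots$ with $|J_i|=\min(i,D)+1$. Let $z_i=\max J_i$ and $B_i=J_i\setminus\{z_i\}$. The languages are $Z_+$ and the sets $Z_+\setminus B_i$. Every distribution will give $J_i$ mass $2^{-i}$. Since $z_i\le2i^2$, all mean lengths are finite.

The distribution $p$ of $Z_+$ will give mass $2^{-i-1}$ to $z_i$ and the same mass to $B_i$. Call such an assignment on $J_i$ *standard* if it is uniform on $B_i$. The distribution $q_i$ of $Z_+\setminus B_i$ agrees with $p$ before $J_i$, gives $z_i$ mass $2^{-i}$, and is standard after $J_i$.

The clause $C_i=\{(b,i2^{i+1}):b\in B_i\}$ satisfies $f_{C_i}(p)\le e^{-i}$ and $f_{C_i}(q_i)=1$. So $(C_1,C_2,\ldots)$ is a tell-tale for $Z_+$ of width $D$. The other languages have no proper sublanguages in the family, and the empty list serves for them.

It remains to choose $p$. Let $V_1,V_2,\ldots$ contain every recursively enumerable list of width less than $D$ infinitely often. Before step $j$, the distribution $p$ has been fixed on finitely many initial intervals. Add one or more standard intervals, until the next interval $J_i$ has $|B_i|$ greater than the width of $V_j$. Now $q_i$ is determined. If $\Phi_{V_j}(q_i)<\infty$, the step is over.

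Otherwise, for $b\in B_i$, obtain $q_i^b$ from $q_i$ by moving mass $2^{-i-1}$ from $z_i$ to $b$. Since $b<z_i$, this increases the probability of no cue other than $b$, wildcards included. Hence $f_C(q_i^b)\ge f_C(q_i)$ for every clause $C$ that does not use $b$. Every clause of $V_j$ omits some $b\in B_i$, so
$$\sum_{b\in B_i}\Phi_{V_j}(q_i^b)\ge\Phi_{V_j}(q_i)=\infty .$$

Choose $b$ and a partial sum $F$ with $F(q_i^b)>j$. Choose $i'\ge i$ so that $F$ involves no string beyond $J_{i'}$. On $J_i,\ldots,J_{i'}$, let $p$ agree with $q_i^b$, except that a small positive mass is moved from $b$ to each other member of $B_i$. If this mass is small enough, $p$ is positive on these intervals and $F(p)>j$.

As in Theorem 3, any recursively enumerable list of width less than $D$ that satisfies (iii) for $Z_+$ has infinite cost at $p$, and so violates (ii). ∎

## 7 Conclusion

The sufficient condition of Kapur and Bilardi becomes an exact one when weighted strings are replaced by clauses. For input with finite mean string length, consistency checks and the absence of predetermined strings provide all the evidence that any learner needs. With arbitrary tails, the occurrence of long strings carries further information, and wildcards are enough to capture it.

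Theorem 2 concerns learning power and not efficiency. Its lists are very long, and the fast learner of Corollary 1 does not use windows. It would be interesting to know how close a learner based on clauses can come to that rate.
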